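# A shallow and exact representation of impredicative universe levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universe levels with an impredicative universe are built from variables, $0$, successor, max and imax. Géran showed that each level has a unique minimal representation. The rewrite systems that compute it number the variables. We give a finite, first-order, three-sorted system that computes it while leaving level variables as ordinary variables. This system is terminating and confluent modulo associativity and commutativity on all well-sorted open terms. We prove that, for rewriting modulo linear equations, no finite system can decide level equivalence by normalization without auxiliary symbols. We also determine which minimal representations come from levels, answering a question of Géran, and we axiomatize level equivalence by eighteen identities.

## 1 Introduction

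To check the library of a proof assistant in a logical framework, one must reproduce its conversion relation. For Coq and Lean, this includes the equivalence of universe levels, which contain variables and an operator that accounts for impredicativity. This paper studies how to decide that equivalence by rewriting when level variables are variables of the rewrite system itself.

#### The $\lambda\Pi$-calculus modulo rewriting

In the $\lambda\Pi$-calculus modulo rewriting, types are compared up to $\beta$-reduction and user-defined rules. Encodings of universe hierarchies, following Cousineau and Dowek [9], index universes by a type of levels. We call an encoding of levels *shallow* if it translates a level variable to a variable. Instantiating a polymorphic definition is then ordinary substitution.

We write $\ell\longrightarrow r$ for a rule and $t\hookrightarrow u$ for a rewrite step.

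#### Level variables

**Definition 1 (Levels).** Given a countably infinite set $\mathcal X$ of variables, the levels are
$$t ::= x \mid 0 \mid s\,t \mid t\sqcup t \mid t\triangleright t .$$
They are evaluated under valuations $\sigma:\mathcal X\to\mathbb N$. The symbol $s$ is the successor and $\sqcup$ is max. The symbol $\triangleright$ is imax: $i\triangleright 0=0$, and $i\triangleright j=\max(i,j)$ for $j>0$. We write $t=_{\mathcal L}u$ or $t\le_{\mathcal L}u$ when the relation holds under every valuation.

The operator $\triangleright$ associates to the left and binds more tightly than $\sqcup$. The numeral $s^k0$ is written $\bar k$. Every level is monotone in its variables.

**Definition 2 (Sublevels [1]).** For a finite *guard set* $E\subset\mathcal X$, the sublevels are $\mathcal A(E,x,k)$ with $x\in E$ and $k\ge0$, and $\mathcal B(E,k)$ with $k\geq1$. Their value is $0$ if a variable of $E$ has value $0$. Otherwise it is $\sigma(x)+k$ and $k$, respectively. A *minimal representation* is a finite set of pairwise incomparable sublevels. It denotes their maximum.

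**Theorem 3 (Géran [1, Section 3], [2]).** No $\mathcal A$ is below a $\mathcal B$, and
$$\begin{aligned}
\mathcal A(E,x,k)\le_{\mathcal L}\mathcal A(F,y,l)&\iff F\subseteq E,\ x=y,\ k\le l,\\
\mathcal B(E,k)\le_{\mathcal L}\mathcal B(F,l)&\iff F\subseteq E,\ k\le l,\\
\mathcal B(E,k)\le_{\mathcal L}\mathcal A(F,y,l)&\iff F\subseteq E,\ k\le l+1.
\end{aligned}$$
Distinct minimal representations are not equivalent. Every level $t$ is equivalent to a minimal representation, written $\operatorname{repr}(t)$.

#### Related work

Without imax, the canonical form appears in a draft of Voevodsky [10]. Genestier [4] computes it by rewriting modulo associativity and commutativity (AC). Blanqui [5] replaces AC matching by AC canonization.

With imax, the encoding of Assaf, Dowek, Jouannaud and Liu [6] is confluent but misses some equivalences, while that of Férey [8] is not confluent (see the discussion in [1]). Géran [1] computes $\operatorname{repr}$ by encoding variables as integers, and implements substitution by additional rules. He observes that some minimal representations are not levels and asks which ones are. The later paper [2] develops the canonical form and a canonization algorithm. The recent encoding of Lean by Blanqui and Vaishnav [3] computes Géran's form. It also numbers the variables, in order to avoid AC.

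Several of our tools are borrowed. Absorption by AC matching goes back to Peterson and Stickel [11], and comparing integers by matching on an AC sum is used in [6, 7]. Adding the instances of a rule at neutral elements is familiar from [12]. Termination modulo AC by polynomials follows [13].

#### Contribution and outline

Our main result, Theorem 21, is a shallow form of Theorem 3. A system of 17 rule schemas, standing for 52 first-order rules over three sorts, is terminating and confluent modulo AC on all well-sorted terms. Each level, with no translation, normalizes to its minimal representation. To our knowledge, this is the first system for imax that is shallow, complete and convergent.

Three further theorems complete the picture.

- Level equivalence is axiomatized by eighteen identities in the original signature (Theorem 8).
- The image of $\operatorname{repr}$ has an exact description, with a polynomial-time back translation for integers written in unary (Theorem 11).
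- No finite system over the original signature decides level equivalence by normalization modulo linear equations (Theorem 26). This covers AC, with or without a neutral element.

These results concern the first-order theory of levels. We do not prove anything about its combination with $\beta$-reduction.

Section 2 studies the identities and Section 3 the image of the representation. Section 4, which uses neither, gives the rewrite system. Section 5 shows that its ingredients are necessary.

## 2 The identities of the impredicative hierarchy

### 2.1 Levels as maxima of chains

We abbreviate the identity $a\sqcup b=b$ by $a\le b$.

**Definition 4.** The set $\mathcal I$ consists of the four identities (I1) making $\sqcup$ associative, commutative and idempotent with neutral element $0$, together with the following fourteen.

$$\begin{array}{llll}
\text{(I2)}& s(a\sqcup b)=sa\sqcup sb &\text{(I9)}& s(a\triangleright b)=sb\sqcup (sa)\triangleright b\\
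\text{(I3)}& a\le sa &\text{(I10)}& 0\triangleright b=b\\
\text{(I4)}& (a\sqcup b)\triangleright c=a\triangleright c\sqcup b\triangleright c &\text{(I11)}& \bar1\triangleright b=b\\
\text{(I5)}& a\triangleright(b\sqcup c)=a\triangleright b\sqcup a\triangleright c &\text{(I12)}& a\triangleright b\le a\sqcup b\\
\text{(I6)}& a\triangleright0=0 &\text{(I13)}& a\triangleright b\triangleright b=a\triangleright b\\
\text{(I7)}& a\triangleright sb=a\sqcup sb &\text{(I14)}& a\triangleright b\triangleright c\le a\triangleright c\triangleright b\sqcup c\\
\text{(I8)}& a\triangleright(b\triangleright c)=a\triangleright c\sqcup b\triangleright c &\text{(I15)}& sa=(sa)\triangleright a\sqcup\bar1
\end{array}$$

We write $\vdash$ for equational derivability from $\mathcal I$.

Each identity is checked in $\mathbb N$ by distinguishing which of its variables are zero. Identities (I4)–(I9) appear in [1]. By (I1), (I2), (I4) and (I5), all operations are provably monotone. By (I10) and (I12), $\vdash b\triangleright b=b$.

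For a word $w=y_1\cdots y_m$ of variables, let $a\triangleright w$ stand for $a\triangleright y_1\triangleright\cdots\triangleright y_m$. This is $a$ when $w$ is empty.

**Definition 5 (Chains).** A *chain* is a level $h\triangleright w$ whose *head* $h$ is either a numeral, or $s^kx$ with $x$ occurring in $w$.

Under a valuation, call the head or a letter *active* if all the letters to its right are nonzero. The value of a chain is the largest value of an active head or letter.

The next two statements are proved in Appendix A. The first adapts the decomposition of [1, Section 2].

**Proposition 6.** Every level is provably equal to a finite maximum of chains.

**Lemma 7.** The following are derivable, for any level $a$ and words $v,w$.

1. $a\triangleright w\le a\sqcup 0\triangleright w$.
2. $y\triangleright w\le0\triangleright w$, if $y$ occurs in $w$.
3. $a\triangleright w\le a\triangleright y\triangleright w$, if $y$ occurs in $w$.
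4. $a\triangleright w\le a\triangleright v\sqcup0\triangleright w$, if every letter of $v$ occurs in $w$.
5. $\overline{k+1}\triangleright x\le s^kx$.

### 2.2 Completeness

**Theorem 8 (Finite basis).** For all levels $t$ and $u$, $t=_{\mathcal L}u$ if and only if $\vdash t=u$.

*Proof.* By Proposition 6, it suffices to derive $c\le t$ whenever $c$ is a chain, $t=c_1\sqcup\dots\sqcup c_r$ is a maximum of chains, and $c\le_{\mathcal L}t$.

Choose $K$ greater than $k+1$ for every head $s^k0$ or $s^kx$ of a $c_j$. Let $\sigma_w$ send the letters of $w$ to $1$ and the other variables to $0$. Let $\sigma_{w,x}$ be $\sigma_w$ modified to send $x$ to $K$.

*First, suppose that $c=0\triangleright w$.* We use induction on the length of $w$, the empty word being trivial. If $w=yw'$, then $\vdash c=y\triangleright w'$. Since $0\triangleright w'\le_{\mathcal L}c$, the induction hypothesis gives $\vdash0\triangleright w'\le t$.

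Under $\sigma_{w,y}$, some $c_j=h\triangleright v$ has value at least $K$. It therefore has an active letter $y$ or an active head $s^ky$. In both cases, $y$ occurs in $v$ and its last occurrence is active. Thus $v=v_1yv_2$, where the letters of $v_2$ are nonzero and different from $y$, and hence occur in $w'$. Lemma 7(4) gives
$$\vdash y\triangleright w'\le y\triangleright v_2\sqcup0\triangleright w'.$$
We conclude because $\vdash y\triangleright v_2=0\triangleright y\triangleright v_2\le c_j$.

*Now let $c=h\triangleright w$ be arbitrary.* The first case gives $\vdash0\triangleright w\le t$. This finishes the proof if $h=0$, if $h$ is a variable (Lemma 7(2)), or if $h=\bar1$ and $w$ is nonempty (by (I10) and (I11)).

In the remaining cases, Lemma 7(4) reduces the problem to finding a word $v$, with all its letters in $w$, such that $\vdash h\triangleright v\le t$.

- Let $h=s^kx$ with $k\geq1$. Under $\sigma_{w,x}$, the chain $c$ has value $K+k$. So some $c_j=h'\triangleright v$ has an active head $h'=s^lx$ with $l\ge k$. The letters of $v$ occur in $w$, and $\vdash h\triangleright v\le c_j$.
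- Let $h=\bar k$, where $k\ge2$, or $k=1$ and $w$ is empty. Under $\sigma_w$, the chain $c$ has value $k$ and every variable has value less than $k$. So some $c_j=h'\triangleright v$ has an active head of value at least $k$, and the letters of $v$ occur in $w$. If $h'$ is a numeral, then $\vdash h\triangleright v\le c_j$. Otherwise $h'=s^lx$, with $x$ in $v$ and $l+1\ge k$. Items 3 and 5 of Lemma 7 then give
$$\vdash h\triangleright v\le\overline{l+1}\triangleright x\triangleright v\le (s^lx)\triangleright v=c_j.\qquad\blacksquare$$

## 3 An exact representation

A chain $h\triangleright y_1\cdots y_m$ with set of letters $E$ is equivalent to the maximum of

- its *letter sublevels* $\mathcal A(\{y_i,\dots,y_m\},y_i,0)$, for $1\le i\le m$, and
- its *head sublevel*, which is $\mathcal A(E,x,k)$ if $h=s^kx$ and $\mathcal B(E,k)$ if $h=\bar k$, and is omitted if $h=0$.

A variable used as a guard therefore also contributes its own value. Moreover, these contributions come in an order.

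**Example 9.** The set $\{\mathcal A(\{x,y\},x,0),\mathcal A(\{y\},y,0)\}$ represents $x\triangleright y$. In $\{\mathcal A(\{x,y\},x,0),\mathcal A(\{x,y\},y,0)\}$, each variable is guarded by the other. The next theorem shows that this set represents no level.

The following condition is the usual one for feasible sets of an antimatroid [14].

**Definition 10 (Accessibility).** Let $T$ be a minimal representation. A finite set $E$ is *accessible in $T$* if it has an enumeration $y_1,\dots,y_m$, without repetition, such that for each $i$ some $\mathcal A(F,y_i,k)\in T$ satisfies $F\subseteq\{y_i,\dots,y_m\}$. We call $T$ *accessible* if the guard set of each of its members is accessible in $T$.

**Theorem 11 (Exact representation).** The map $\operatorname{repr}$ is a bijection from levels modulo $=_{\mathcal L}$ onto accessible minimal representations. With integers written in unary, one can test accessibility and compute a preimage in polynomial time.

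*Proof.* Injectivity is part of Theorem 3.

Write a level $t$ as a maximum of chains, and let $S$ collect their letter and head sublevels. By Theorem 3, $\operatorname{repr}(t)$ is the set of maximal elements of $S$. The guard set of a member of $S$ is the set of letters of a suffix $y_1\cdots y_m$ of the word of one of these chains. Each $\mathcal A(\{y_i,\dots,y_m\},y_i,0)$ belongs to $S$. It therefore lies below a member of $\operatorname{repr}(t)$, necessarily of the form $\mathcal A(F,y_i,k)$ with $F\subseteq\{y_i,\dots,y_m\}$. Keeping only the last occurrence of each letter gives the required enumeration.

Conversely, let $T$ be accessible. For $p\in T$, let $w_p$ be an enumeration of its guard set as in Definition 10. Set
$$c_p=(s^kx)\triangleright w_p\ \text{ if }p=\mathcal A(E,x,k),\qquad c_p=\bar k\triangleright w_p\ \text{ if }p=\mathcal B(E,k).$$
The head sublevel of $c_p$ is $p$, and each of its letter sublevels is below a member of $T$. Hence $\bigsqcup_{p\in T}c_p$ is equivalent to $T$, where the empty maximum is $0$.

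To enumerate a guard set $E$, proceed from right to left. Starting with $D=\emptyset$, add $y\in E\setminus D$ whenever some $\mathcal A(F,y,k)\in T$ satisfies $F\subseteq D\cup\{y\}$. If an enumeration exists and $D\ne E$, its last letter outside $D$ can be added. So this greedy procedure succeeds exactly when $E$ is accessible. $\blacksquare$

## 4 A rewriting system for open levels

The comparisons of Theorem 3 involve inclusion of guard sets and comparison of integers. We perform both by AC matching. No rule needs to know that two variables are different, which would not be stable under substitution.

### 4.1 Basic tools

A step modulo AC rewrites $t$ to $u$ if $t=_{AC}C[\ell\theta]$ and $u=_{AC}C[r\theta]$ for a rule $\ell\longrightarrow r$, a context $C$ and a substitution $\theta$. All terms and substitutions are well-sorted.

**Definition 12 (Signature).** There are three sorts: levels $\mathsf L$, guards $\mathsf G$ and offsets $\mathsf N$. To $0,s,\sqcup,\triangleright$ on $\mathsf L$, we add
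$$\begin{gathered}
\mathbf 1:\mathsf L,\qquad[\cdot,\cdot,\cdot]:\mathsf G\times\mathsf N\times\mathsf L\to\mathsf L,\\
\top:\mathsf G,\qquad\nu:\mathsf L\to\mathsf G,\qquad\wedge:\mathsf G\times\mathsf G\to\mathsf G,\\
o,\iota:\mathsf N,\qquad+:\mathsf N\times\mathsf N\to\mathsf N.
\end{gathered}$$
The symbols $\sqcup$, $\wedge$ and $+$ are AC. The word *level* still refers to the terms of Definition 1.

Informally, $\nu a$ says that $a$ is nonzero, and $o$ and $\iota$ are the offsets zero and one. The bracket $[g,n,a]$ is $a+n$ when $g$ holds and $a\neq0$, and is $0$ otherwise.

### 4.2 The rules

**Definition 13.** The system $\mathcal R$ has the following rules, with variables $a,b,c:\mathsf L$, $g,h:\mathsf G$ and $n,m:\mathsf N$.

$$\begin{array}{lrcl}
\text{(R1)}& sa&\longrightarrow&[\top,\iota,a]\sqcup\mathbf1\\
\text{(R2)}& a\triangleright b&\longrightarrow&[\nu b,o,a]\sqcup b\\[3pt]
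\text{(R3)}& a\sqcup0&\longrightarrow&a\\
\text{(R4)}& g\wedge\top&\longrightarrow&g\\
\text{(R5)}& n+o&\longrightarrow&n\\
\text{(R6)}& [\top,o,a]&\longrightarrow&a\\
\text{(R7)}& g\wedge g&\longrightarrow&g\\[3pt]
\text{(R8)}& [g,n,0]&\longrightarrow&0\\
\text{(R9)}& [g,n,a\sqcup b]&\longrightarrow&[g,n,a]\sqcup[g,n,b]\\
\text{(R10)}& [g,n,[h,m,a]]&\longrightarrow&[g\wedge h,n+m,a]\\[3pt]
\text{(R11)}& [g\wedge\nu0,n,a]&\longrightarrow&0\\
\text{(R12)}& [g\wedge\nu\mathbf1,n,a]&\longrightarrow&[g,n,a]\\
\text{(R13)}& [g\wedge\nu(b\sqcup c),n,a]&\longrightarrow&[g\wedge\nu b,n,a]\sqcup[g\wedge\nu c,n,a]\\
\text{(R14)}& [g\wedge\nu[h,m,b],n,a]&\longrightarrow&[g\wedge h\wedge\nu b,n,a]\\
\text{(R15)}& [g\wedge\nu a,n,a]&\longrightarrow&[g,n,a]\\[3pt]
\text{(R16)}& [g\wedge h,n,a]\sqcup[g,n+m,a]&\longrightarrow&[g,n+m,a]\\
\text{(R17)}& [g\wedge h\wedge\nu a,n,\mathbf1]\sqcup[g,n+m,a]&\longrightarrow&[g,n+m,a]
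\end{array}$$

The last seven lines are schemas. In (R11)–(R15), $g$ is *optional*. In (R16) and (R17), each of $g,h,n,m$ is optional. A schema stands for all the rules obtained by *deleting* a subset of its optional variables: replace them by $\top$ or $o$, then simplify both sides with (R4)–(R6). This gives $10+5\cdot2+2\cdot16=52$ rules.

**Example 14.** The variants of (R16) include $a\sqcup a\longrightarrow a$ and $[h,o,a]\sqcup a\longrightarrow a$. The latter gives
$$x\triangleright y\sqcup x\ \hookrightarrow\ [\nu y,o,x]\sqcup y\sqcup x\ \hookrightarrow\ x\sqcup y.$$
A variant of (R17) gives $\bar1\triangleright x\hookrightarrow^*[\nu x,o,\mathbf1]\sqcup x\hookrightarrow x$.

### 4.3 Termination

**Proposition 15.** Every reduction modulo AC from a term with $d$ symbols has at most $10^d$ steps.

*Proof.* Interpret every sort by the integers $\ge2$. Constants have weight $2$, both $\wedge$ and $+$ are multiplication, and
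$$a\sqcup b\mapsto a+b+1,\quad\nu a\mapsto2a,\quad[g,n,a]\mapsto2gna,\quad sa\mapsto10a,\quad a\triangleright b\mapsto10ab.$$
These functions respect AC, are strictly increasing, and exceed each of their arguments.

In (R3)–(R8) and all variants of (R11), (R16) and (R17), the right side is a proper subterm of the left side. In (R12) and (R15), the first argument of the bracket loses a factor of at least $4$ or, if $g$ is deleted, drops from at least $4$ to $2$.

For the other rules, let $\gamma$ be the weight of $g$, or $1$ if $g$ is deleted. The required inequalities are
$$\begin{array}{ll}
\text{(R1)}&10a>8a+3,\\
\text{(R2)}&10ab>8ab+b+1,\\
\text{(R9)}&2gn(a+b+1)>2gn(a+b)+1,\\
\text{(R10)}&4ghnma>2ghnma,\\
\text{(R13)}&4\gamma na(b+c+1)>4\gamma na(b+c)+1,\\
\text{(R14)}&8\gamma hmbna>4\gamma hbna.
\end{array}$$
Every step therefore decreases the weight. Giving weight $2$ to the variables, a term with $d$ symbols has weight at most $10^d$. $\blacksquare$

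### 4.4 A model

We will prove confluence by showing that a model separates irreducible terms. The integers do not suffice when there are offset variables: they validate $[\top,n+m,a]\le[\top,n+n,a]\sqcup[\top,m+m,a]$, which $\mathcal R$ does not derive. We use a larger model.

**Definition 16.** Let $V$ consist of $\iota$ and the offset variables. Let $M$ be the set of finitely supported maps $V\to\mathbb N$, with pointwise sum and order, and with unit vectors $e_v$. Write ${\downarrow}$ for downward closure.

- The sort $\mathsf N$ denotes $M$. Here $o$ is $0$, $\iota$ is $e_\iota$, and $+$ is the sum.
- The sort $\mathsf G$ denotes the Booleans, with the usual $\top$ and $\wedge$.
- The sort $\mathsf L$ denotes the finite downward closed subsets of $M$. Here $0$ is $\emptyset$, $\mathbf1$ is $\{0\}$, and $\sqcup$ is union.

The guard $\nu a$ is true when $a\neq\emptyset$. The bracket $[g,n,a]$ is ${\downarrow}\{\mu+n:\mu\in a\}$ if $g$ is true, and $\emptyset$ otherwise. The symbols $s$ and $\triangleright$ are defined by the right sides of (R1) and (R2).

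**Proposition 17.** The rules of $\mathcal R$ and the AC equations hold in this model. The map $k\mapsto\hat k=\{je_\iota:0\le j<k\}$ is injective on $\mathbb N$ and preserves $0,s,\sqcup,\triangleright$.

*Proof.* The AC equations and (R1)–(R7) are immediate. Translation followed by downward closure commutes with unions, and two such translations compose by addition. This gives (R8)–(R10).

A bracket $[g,n,a]$ is nonempty exactly when $g$ is true and $a$ is nonempty. This gives (R11)–(R15). A bracket grows when its guard is weakened or its offset is increased, which gives (R16). Every nonempty downward closed set contains $0$, which then gives (R17). Deleting optional variables preserves validity, since it only instantiates and applies (R4)–(R6).

Finally, $[\top,\iota,\hat k]$ is $\widehat{k+1}$ for $k>0$ and is empty for $k=0$. Hence $s\hat k=\widehat{k+1}$ in both cases. The other operations are clear. $\blacksquare$

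### 4.5 Irreducible terms

**Definition 18 (Monomials).** A *monomial* is a triple $p=(F,\mu,a)$. Its *base* $a$ is a level variable or $\mathbf1$, its offset $\mu$ is in $M$, and $F$ is a finite set of level and guard variables with $a\notin F$. Its *support* $\operatorname{supp}p$ is $F\cup\{a\}$ if $a$ is a variable, and $F$ otherwise.

For $q=(F',\mu',a')$, define
$$p\sqsubseteq q\iff\operatorname{supp}q\subseteq\operatorname{supp}p,\quad\mu\le\mu',\quad a\in\{\mathbf1,a'\}.$$
This is a partial order.

We identify $p$ with the term $[g,n,a]$, up to AC. Here $g$ is the conjunction of the guard variables in $F$ and of the terms $\nu y$ for level variables $y\in F$. The term $n$ is the sum with $\mu(v)$ copies of each $v\in V$. An empty conjunction is $\top$ and an empty sum is $o$. When both are empty, the term is just $a$.

**Proposition 19.** If $p\sqsubseteq q$, then $p\sqcup q\hookrightarrow q$. Every irreducible term of sort $\mathsf L$ is $0$ or a maximum of distinct, pairwise incomparable monomials.

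*Proof.* Let $p=(F,\mu,a)\sqsubseteq q=(F',\mu',a')$. Use (R16) if $a=a'$, and (R17) otherwise. Instantiate $g$ by $F'$, $h$ by $F\setminus\operatorname{supp}q$, $n$ by $\mu$ and $m$ by $\mu'-\mu$, choosing the variant that deletes the empty ones.

An irreducible term contains neither $s$ nor $\triangleright$. If it is not $0$, then by (R3) it is a maximum of variables, copies of $\mathbf1$ and brackets $[g,n,a]$. Consider one such bracket.

- By (R8)–(R10), $a$ is a variable or $\mathbf1$.
- By (R5), $n$ is $o$ or a sum of elements of $V$.
- By (R4), (R7) and (R11)–(R15), $g$ is $\top$ or a conjunction, without repetition, of guard variables and terms $\nu y$ with $y$ a variable other than $a$.
- By (R6), $(g,n)\ne(\top,o)$.

So each argument of the maximum is a monomial. The first assertion excludes equal or comparable arguments. $\blacksquare$

The next lemma extends Géran's independence lemma [1, Lemma 36] to open guards and offsets.

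**Lemma 20 (Independence).** Let $p=(F,\mu,a)$ be a monomial and $Q$ a finite set of monomials. Choose $K\in\mathbb N$ greater than $\mu'(\iota)$ for every offset $\mu'$ of a member of $Q$. Define a valuation $\rho$ as follows.

- Each offset variable $v$ is sent to $e_v$.
- A guard variable is true exactly when it is in $F$.
- The base $a$, if it is a variable, is sent to $\widehat{K+1}$.
- Level variables in $F$ are sent to $\hat1$, and all remaining level variables to $\hat0$.

If, under $\rho$, the value of $p$ is contained in the union of the values of the members of $Q$, then $p\sqsubseteq q$ for some $q\in Q$.

*Proof.* A monomial $q=(F',\mu',a')$ has a nonempty value exactly when $\operatorname{supp}q\subseteq\operatorname{supp}p$. That value is then ${\downarrow}(\mu'+Ke_\iota)$ if $a'=a\neq\mathbf1$, and ${\downarrow}\mu'$ otherwise.

Choose $q\in Q$ whose value contains the greatest element of the value of $p$. The condition on supports holds. If $a=\mathbf1$, this element is $\mu$, so $\mu\le\mu'$.

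If $a$ is a variable, this element is $\mu+Ke_\iota$. It is not in ${\downarrow}\mu'$, by the choice of $K$. Hence $a'=a$ and $\mu+Ke_\iota\le\mu'+Ke_\iota$. In both cases, $p\sqsubseteq q$. $\blacksquare$

### 4.6 Properties of the rewrite system

**Theorem 21 (Shallow representation).**

1. The system $\mathcal R$ is terminating and confluent modulo AC on all well-sorted terms, with variables of all three sorts allowed. Write $\operatorname{nf}(t)$ for the normal form of $t$.
2. For levels $t$ and $u$, we have $t=_{\mathcal L}u$ if and only if $\operatorname{nf}(t)=_{AC}\operatorname{nf}(u)$.
3. For a level $t$, the monomials of $\operatorname{nf}(t)$ are the members of $\operatorname{repr}(t)$, under the correspondence
$$(F,ke_\iota,x)\leftrightarrow\mathcal A(F\cup\{x\},x,k),\qquad(F,ke_\iota,\mathbf1)\leftrightarrow\mathcal B(F,k+1).$$

*Proof.* (1) By Proposition 15, it suffices to prove that normal forms are unique modulo AC.

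Two normal forms of a term of sort $\mathsf L$ have the same value under every valuation, by Proposition 17. By Proposition 19 and Lemma 20, every monomial of either one is below a monomial of the other. Both sets of monomials are antichains, so they are equal. The two normal forms are thus AC-equal.

An irreducible term of sort $\mathsf N$ is determined modulo AC by its value under $v\mapsto e_v$, and rewriting preserves this value.

To a term of sort $\mathsf G$, associate the set consisting of its conjuncts that are variables and of the terms $\nu\operatorname{nf}(t)$ for its conjuncts $\nu t$, taken modulo AC. A step either applies (R4) or (R7) to the outer conjunction, or takes place inside some $\nu t$. It therefore preserves this set. An irreducible guard is the conjunction of this set without repetition, or $\top$ if the set is empty. Uniqueness follows.

(2) If the normal forms agree, Proposition 17 gives $t=_{\mathcal L}u$. Conversely, suppose $t=_{\mathcal L}u$. Rules introduce no variables, so both normal forms contain only level variables. They agree under every valuation that sends level variables to sets $\hat k$. The valuations of Lemma 20 are of this kind, so the antichain argument applies again.

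(3) Corresponding monomials and sublevels have the same values, via $k\mapsto\hat k$. The correspondence turns $\sqsubseteq$ into the order of Theorem 3. Thus $\operatorname{nf}(t)$ gives a minimal representation equivalent to $t$, which must be $\operatorname{repr}(t)$. $\blacksquare$

No rules are needed for instantiation.

**Corollary 22.** For every term $t$ and substitution $\theta$, $\operatorname{nf}(t\theta)=_{AC}\operatorname{nf}(\operatorname{nf}(t)\theta)$.

*Proof.* Rewriting is stable under substitution, so $t\theta$ reduces to $\operatorname{nf}(t)\theta$. $\blacksquare$

## 5 Limits of shallow rewriting

The system $\mathcal R$ uses unoriented equations, non-left-linear rules and auxiliary symbols. We show that each is necessary in the following setting.

An equation is *linear* if its two sides have the same variables, each occurring once on each side. Examples are associativity, commutativity, $a\sqcup0=a$, (I2) and (I7).

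**Definition 23 (Presentation).** Consider a signature containing that of levels, a set $R$ of first-order rules, and a possibly infinite set $\mathcal E$ of linear equations. A term is *irreducible* if no $\mathcal E$-equal term contains an instance of a left side of $R$. Conversion is the equational theory generated by $R\cup\mathcal E$. We call $(R,\mathcal E)$ a *presentation of levels* if

- every term is convertible to an irreducible term,
- convertible irreducible terms are $\mathcal E$-equal, and
- two levels are convertible exactly when they are equivalent.

Termination is not required. By Theorem 21, $(\mathcal R,AC)$ is a presentation of levels. We will use three elementary facts.

- **(F1)** Subterms of an irreducible term are irreducible. If $t\theta$ is irreducible, so is $t$.
- **(F2)** Terms that are $\mathcal E$-equal have the same number of occurrences of each variable.
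- **(F3)** Every term $\mathcal E$-equal to $t[x:=y]$ is $t'[x:=y]$ for some $t'=_{\mathcal E}t$.

For (F3), observe that a linear pattern matching at a position of $t[x:=y]$ already matches at that position of $t$. Each equational step can therefore be lifted.

### 5.1 Equations and non-linear rules

The first part of the next proposition is the classical obstruction to orienting commutativity.

**Proposition 24.** In a presentation of levels, $\mathcal E$ is nonempty and $R$ is not left-linear.

*Proof.* Let $N$ be irreducible and convertible to $x\sqcup y$. It contains $x$, for otherwise substitution would make $x\sqcup y$ and $z\sqcup y$ convertible. Likewise, it contains $y$.

Exchanging $x$ and $y$ gives a different irreducible term convertible to $N$. So $\mathcal E\neq\emptyset$.

If $R$ were left-linear, $N[x:=y]$ would be irreducible by (F3). It is convertible to $y$, which is irreducible by (F1). But it contains $y$ at least twice, contradicting (F2). $\blacksquare$

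### 5.2 Auxiliary symbols

The *height* of a position in a term is the number of symbols $s$ strictly above it.

**Lemma 25.** Consider a presentation over the signature $\{0,s,\sqcup,\triangleright\}$.

1. Suppose that $y$ occurs in an irreducible level $t$, with greatest height $k$. If $y$ has a sufficiently large value $K$ and all other variables have value $1$, then $t$ has value $K+k$.
2. The levels $\bar n$ and $s^ny$ are irreducible for every $n$.

*Proof.* A level equivalent to $0$ contains the symbol $0$, since otherwise it would be positive when all variables are $1$. Applying this to an irreducible such level, (F1) shows that $0$ is irreducible. Every irreducible level equivalent to $0$ is therefore $\mathcal E$-equal to $0$, and is closed by (F2).

Whether a level vanishes depends only on which variables vanish. By monotonicity, a level that vanishes under a positive valuation is equivalent to $0$. Hence each subterm $u\triangleright v$ of an irreducible level is either closed or evaluates as $u\sqcup v$ under all positive valuations. This proves (1).

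For (2), use induction on $n$. Let $n>0$ and let $N$ be irreducible and equivalent to $\bar n$. By (1), $N$ is closed. A binary node with nonzero value has a child of the same value. So a smallest subterm of $N$ of value $n$ has the form $su$, with $u$ of value $n-1$.

Both $u$ and $\overline{n-1}$ are irreducible, hence $\mathcal E$-equal. Thus $\bar n=_{\mathcal E}su$ is irreducible. By (F1), so is $s^ny$. $\blacksquare$

**Theorem 26 (Auxiliary symbols are necessary).** No presentation of levels over the signature $\{0,s,\sqcup,\triangleright\}$ has finitely many rules.

*Proof.* Suppose that $(R,\mathcal E)$ is one, and choose $n\ge1$ greater than the size of every left side of $R$.

*An irreducible form of $x\sqcup s^ny$.* Let $N$ be irreducible and equivalent to $x\sqcup\bar n$. By Lemma 25(1), $x$ is its only variable, and every occurrence of $x$ has height $0$. By Lemma 25(2), its maximal closed subterms are $\mathcal E$-equal to numerals. We may therefore assume that $N$ is built from $x$ and numerals using $\sqcup$ and $\triangleright$.

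At $x=0$, the value of $N$ is $n$. Descend from the root through children of value $n$ until reaching a numeral $\bar n$. Replace this occurrence by $s^ny$, and call the result $P$. Since $P[y:=0]=N$, the level $P$ is irreducible by (F1).

At each node $\triangleright$ on this path in $N$, the right argument is nonzero at $x=0$. By monotonicity, it is nonzero under every valuation, in both $N$ and $P$. All nodes on the path thus act as maxima. If $S$ is the maximum of the subterms hanging off the path, then $N=_{\mathcal L}\bar n\sqcup S$ and $P=_{\mathcal L}s^ny\sqcup S$. Consequently,
$$P=_{\mathcal L}s^ny\sqcup N=_{\mathcal L}x\sqcup s^ny.$$

*Identifying the variables.* The level $P[x:=y]$ is equivalent to the irreducible level $s^ny$, but contains $y$ at least twice. By (F2), it is reducible. By (F3), there is $P'=_{\mathcal E}P$ such that a left side $\ell$ matches $P'[x:=y]$ at some position $\pi$.

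The level $P'$ is irreducible. By (F2) and Lemma 25(1), it contains $y$ exactly once, at height $n$, and contains $x$ only at height $0$.

The pattern $\ell$ does not match $P'$ at $\pi$, although all its function symbols are present there. Some variable must therefore occur at two positions $\pi_1,\pi_2$ of $\ell$ such that the subterms of $P'$ at $\pi\pi_1$ and $\pi\pi_2$ are different, but become equal under $x:=y$. Up to exchanging $\pi_1$ and $\pi_2$, there is a relative position $\tau$ with $x$ at $\pi\pi_1\tau$ and $y$ at $\pi\pi_2\tau$. The two subterms have the same function symbols along $\tau$.

Since $x$ has height $0$, there is no $s$ above $\pi$ or along $\tau$. All $n$ successors above $y$ must then lie on the path $\pi_2$ in $\ell$. This contradicts the choice of $n$. $\blacksquare$

### 5.3 The cost of normalization

The bound of Proposition 15 is exponential. The following routine reduction, for which we claim no priority, shows that no method decides equivalence in polynomial time unless $\mathrm P=\mathrm{NP}$.

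**Proposition 27.** Deciding $\le_{\mathcal L}$ and deciding $=_{\mathcal L}$ are coNP-complete.

*Proof.* Suppose that $t\not\le_{\mathcal L}u$, and let $d$ be the size of $u$. By Propositions 17 and 19, some monomial of $\operatorname{nf}(t)$ is below no monomial of $\operatorname{nf}(u)$. Evaluating $u$ with all variables equal to $1$ shows that the offsets in $\operatorname{nf}(u)$ are at most $d$. Lemma 20 then provides a counterexample with values in $\{0,1,d+2\}$. Both problems are therefore in coNP.

For hardness, take a formula in conjunctive normal form. Introduce level variables $x_i,x_i'$ for the two literals of each propositional variable, and a further variable $z$. Let $C_j$ be the maximum of the literals of the $j$-th clause, and let $Y$ be the maximum of all the $x_i$ and $x_i'$. Set
$$t=z\triangleright C_1\triangleright\cdots\triangleright C_r\sqcup Y,\qquad u=\bigsqcup_i(z\triangleright x_i\triangleright x_i')\sqcup Y.$$
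Each has the value of either $Y$ or $z\sqcup Y$. Taking $z$ large, we see that $t\not\le_{\mathcal L}u$ exactly when all the $C_j$ can be nonzero with no pair $x_i,x_i'$ both nonzero. This means that the formula is satisfiable. Finally, $t\le_{\mathcal L}u$ if and only if $t\sqcup u=_{\mathcal L}u$. $\blacksquare$

## 6 Conclusion

Géran's minimal representation can be computed by a finite system, convergent modulo AC, without numbering variables or programming substitution. Its image consists exactly of the accessible representations. In the original signature, level equivalence has a finite equational basis, but no presentation by finitely many rules modulo linear equations.

Two tasks remain for an application to proof translation. The first is to combine $\mathcal R$ with $\beta$-reduction and an encoding of universes. Since non-left-linear rules are unavoidable in our setting, the confinement technique of [7] is a natural starting point. The second is an implementation, which we have not carried out. Blanqui and Vaishnav [3] report that current implementations of AC matching are not very efficient, so it would be useful to know whether the canonization strategy of [5] extends to $\mathcal R$.

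## References

[1] Y. Géran. Encoding impredicative hierarchy of type universes with variables. arXiv:2310.16595, 2023.

[2] Y. Géran. A canonical form for universe levels in impredicative type theory. *CSL 2026*, LIPIcs 363, 39:1–39:21.

[3] F. Blanqui and R. Vaishnav. Encoding Lean's type theory in Dedukti. arXiv:2609.24604, 2026.

[4] G. Genestier. Encoding Agda programs using rewriting. *FSCD 2020*, LIPIcs 167, 31:1–31:17.

[5] F. Blanqui. Encoding type universes without using matching modulo associativity and commutativity. *FSCD 2022*, LIPIcs 228, 24:1–24:14.

[6] A. Assaf, G. Dowek, J.-P. Jouannaud and J. Liu. Encoding proofs in Dedukti: the case of Coq proofs. *Hammers for Type Theories*, 2016.

[7] A. Assaf, G. Dowek, J.-P. Jouannaud and J. Liu. Untyped confluence in dependent type theories. HAL hal-01515505.

[8] G. Férey. *Higher-Order Confluence and Universe Embedding in the Logical Framework*. PhD thesis, Université Paris-Saclay, 2021.

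[9] D. Cousineau and G. Dowek. Embedding pure type systems in the lambda-Pi-calculus modulo. *TLCA 2007*, 102–117.

[10] V. Voevodsky. A universe polymorphic type system. Unfinished manuscript, 2014.

[11] G. E. Peterson and M. E. Stickel. Complete sets of reductions for some equational theories. *Journal of the ACM* 28(2), 1981.

[12] J.-P. Jouannaud and C. Marché. Termination and completion modulo associativity, commutativity and identity. *Theoretical Computer Science* 104, 1992.

[13] A. Ben Cherifa and P. Lescanne. Termination of rewriting systems by polynomial interpretations and its implementation. *Science of Computer Programming* 9, 1987.

[14] B. Korte, L. Lovász and R. Schrader. *Greedoids*. Springer, 1991.

## A Proofs of Section 2

All equalities and inequalities in this appendix are derived from $\mathcal I$.

*Proof of Proposition 6.* Call $h\triangleright w$ a *prechain* if $h$ is $s^k0$ or $s^kx$, with no condition on $w$. Finite nonempty maxima of prechains include $0$ and the variables, and are closed under $\sqcup$.

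For closure under $s$, (I2) reduces the problem to a single prechain. Use induction on its word, with $s(c\triangleright y)=sy\sqcup(sc)\triangleright y$ and (I4).

For closure under $\triangleright$, (I4) and (I5) reduce the problem to $c\triangleright c'$ for two prechains. If $c'$ is a variable, this is a prechain. If $c'$ is $0$ or a successor, use (I6) or (I7). If $c'=c''\triangleright y$, use (I8).

It remains to turn prechains into chains. We claim that
$$s^kx=(s^kx)\triangleright x\sqcup\bar k.$$
The right side is below the left side by (I12), (I3) and monotonicity. The other inequality is proved by induction on $k$, starting from $x=x\triangleright x$. The induction hypothesis, (I2) and (I9) give
$$s^{k+1}x\le sx\sqcup(s^{k+1}x)\triangleright x\sqcup\overline{k+1}.$$
By (I15), $sx=(sx)\triangleright x\sqcup\bar1$, which is below the maximum of the last two terms. This proves the claim.

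By (I4), $(s^kx)\triangleright w$ is now the maximum of the chains $(s^kx)\triangleright x\triangleright w$ and $\bar k\triangleright w$. $\blacksquare$

*Proof of Lemma 7.*

(1) Use induction on $w$, the empty word being trivial. By the induction hypothesis, (I4) and (I12),
$$a\triangleright w\triangleright y\le a\triangleright y\sqcup0\triangleright w\triangleright y\le a\sqcup y\sqcup0\triangleright w\triangleright y.$$
The term $y=0\triangleright y$ is absorbed by $0\triangleright w\triangleright y$.

(2) Write $w=w_1yw_2$. By (1) and (I4),
$$y\triangleright w_1\triangleright y\le y\triangleright y\sqcup0\triangleright w_1\triangleright y=0\triangleright w_1\triangleright y.$$
Apply $\triangleright\,w_2$ to both sides.

(3) Use induction on $w$, for all $a$. If $w$ starts with $y$, apply (I13). Otherwise $w=zw'$ with $y$ in $w'$. The induction hypothesis, (I14) and (I4) give
$$a\triangleright z\triangleright w'\le a\triangleright z\triangleright y\triangleright w'\le a\triangleright y\triangleright z\triangleright w'\sqcup y\triangleright w'.$$
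By (2), $y\triangleright w'\le0\triangleright w'\le a\triangleright y\triangleright z\triangleright w'$.

(4) Applying (3) successively to the letters of $v$ gives $a\triangleright w\le a\triangleright v\triangleright w$. Conclude with (1).

(5) The case $k=0$ is (I11). By (I9), $\overline{k+2}\triangleright x\le s(\overline{k+1}\triangleright x)$, which gives the induction step. $\blacksquare$
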